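# The Optimal Tradeoff Between Compression Loss and Model Calls Under Prediction Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model drives a lossless compressor, the two ends may compute logits that differ by a small amount $\varepsilon$. The PMATIC algorithm of Adler and Tang tolerates this at a loss of $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ bits per token bit. We determine how small the loss can be when the two ends share randomness, decoding may fail with vanishing probability, and the decoder calls its model $T$ times per token on average. Once $T$ exceeds a fixed power of $1/\varepsilon$, the optimal loss per token is, up to constant factors,
$$\varepsilon^2\exp\Big(\Theta\Big(\frac{\log^3(1/\varepsilon)}{\log^2T}\Big)\Big).$$
The best possible order, $\varepsilon^2$, is therefore reached with quasi-polynomially many calls and cannot be reached with polynomially many. For smaller budgets we obtain loss $O(\varepsilon T^{-c})$. Our main algorithm also tolerates unbounded sub-Gaussian logit noise, in which case the text need not follow the model.

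## 1 Introduction

### 1.1 Compression with a Predictive Model

Arithmetic coding stores a text in about as many bits as the log-loss of a next-token predictor. Large language models make this approach very effective [Delétang et al., 2024]. Most of the computation goes into evaluating the model, so we measure a code by two quantities: its length and its number of model calls.

### 1.2 Prediction Mismatch and Earlier Work

Two machines evaluating one network can obtain slightly different logits, which is enough to derail an arithmetic decoder. Adler and Tang [2026a] formalized this by allowing every logit to move by at most $\varepsilon$. Their algorithm, PMATIC, quantizes probabilities and flags those near a bin boundary. It always decodes correctly and makes one call per token. For text drawn from the encoder's model over an alphabet $\mathcal A$, and under a uniformity assumption on the predictions, it loses
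$$O\big(\log|\mathcal A|\cdot\sqrt{\varepsilon\log(1/\varepsilon)}\big)$$
bits per token. They ask for the fundamental limits of the problem and for an extension to stochastic mismatch.

Adler and Tang [2026b] improve PMATIC with tighter buffers and bins fitted to the message. Hu and Tang [2026] handle larger mismatch at a cost of a few bits per token, and Pang et al. [2024] use protective side information in learned codecs. Juba et al. [2011] and Braverman and Juba [2018] study a single message under multiplicatively close priors, with shared randomness.

If a small failure probability is acceptable, random binning [Slepian and Wolf, 1973] reduces the loss to the order of the divergence between the models, which is $O(\varepsilon^2)$ per token. Its decoder, however, evaluates the model on exponentially many candidate blocks. We ask how much of this search is necessary.

### 1.3 Contributions

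- *Algorithm.* We introduce Paced Hash Coding (PHC), which attains the loss displayed in the abstract. In particular, it loses $O(\varepsilon^2)$ bits per token with $\exp(O(\log^{3/2}(1/\varepsilon)))$ calls per token. It needs no uniformity assumption and covers stochastic mismatch.
- *Fundamental limit.* We prove a matching lower bound for every code whose decoder accesses its model through calls, even if the encoder knows its entire model. For $T=\varepsilon^{-\gamma}$ with $\gamma$ large, the optimal loss is $\varepsilon^{2-\Theta(1/\gamma^2)}$.
- *Small budgets.* We obtain loss $O(\varepsilon T^{-c})$ for all smaller $T$. In this range our bounds do not match.

Unlike PMATIC, PHC uses shared randomness and may fail, with probability at most $1/n$ on $n$ tokens. The results are asymptotic, and the constants are not tuned for practice.

Several ingredients are classical. The decoder is a stack decoder [Jelinek, 1969], as used for source coding with side information by Palaiyanur and Sahai [2007]. Its checks are paced by noisy dyadic sums, taken from the binary tree mechanism of differential privacy [Dwork et al., 2010; Chan et al., 2011]. We avoid paying for these sums by binning, in the spirit of Gelfand and Pinsker [1980] and of bits-back coding [Hinton and van Camp, 1993]. The exponent $3/2$ also appears in the small-ball problem for the Brownian sheet [Talagrand, 1994] and in private continual counting [Bairaktari et al., 2026], although we use neither result.

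## 2 Problem Statement

A text $X=X_1\dots X_n$ has tokens in $\mathcal A$, and $X^i$ is its prefix of length $i$. At each context $c$, the encoder's model returns logits $\mathbf u(c)$ and the decoder's model returns logits $\mathbf v(c)$. Their softmax distributions at $X^{i-1}$ are $\mathbf p(i)$ and $\mathbf q(i)$. We write $p_i$ and $q_i$ for the probabilities these give to $X_i$, and $P$ for the law on texts defined by the encoder's model.

The two ends know $n$ and $\varepsilon$ and share randomness independent of the text and the models. The encoder sends one bitstring. The decoder may call its model adaptively on any contexts.

Throughout, $\log$ has base 2, $\Lambda:=\log(1/\varepsilon)$, and $\varepsilon$ is below a small absolute constant. Unspecified constants, including those in $O(\cdot)$, are absolute. Terms $o(\cdot)$ refer to $n\to\infty$ with the other parameters fixed.

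### 2.1 Bounded and Stochastic Mismatch

The mismatch is *bounded by $\varepsilon$* if $\|\mathbf u(c)-\mathbf v(c)\|_\infty\le\varepsilon$ for every $c$.

**Definition 1.** The *optimal loss* $R(\varepsilon,T)$ is the infimum of the $\eta$ for which some sequence of codes has

- error probability $o(1)$,
- at most $Tn$ decoder calls in expectation, and
- expected length at most $H(P)+\eta n+o(n)$,

for $X\sim P$, uniformly over all pairs of models with mismatch bounded by $\varepsilon$.

PHC needs only a weaker condition, which concerns the predictions along the actual text.

**Definition 2.** A possibly random text and pair of models are *$\varepsilon$-close* if, for some filtration $(\mathcal F_i)$ to which $(X_i,p_i,q_i)$ is adapted,
$$\mathbb E\big[(p_i/q_i)^\lambda\mid\mathcal F_{i-1}\big]\le e^{\varepsilon^2(1+\lambda^2)}\qquad\text{for all }|\lambda|\le1/\varepsilon.\tag{1}$$

**Proposition 1.** *Condition (1) holds in each of the following cases.*

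(a) *The mismatch is bounded by $\varepsilon$ and $X\sim P$.*

(b) *The text and the encoder's model are arbitrary and fixed, and the logit errors along the text are independent, each satisfying $\mathbb Ee^{\lambda d}\le e^{\lambda^2\varepsilon^2/2}$ for all real $\lambda$.*

*Proof.* With $d=\mathbf v-\mathbf u$, we have $p_i/q_i=\sum_y\mathbf p(i)_y\,e^{d_y-d_{X_i}}$.

In (a), shift $d$ to have mean zero under $\mathbf p(i)$. The moment equals $\mathbb Ee^{-\lambda d}\,(\mathbb Ee^d)^\lambda$, which is at most $e^{\varepsilon^2(\lambda^2+|\lambda|)/2}$ by Hoeffding's lemma.

In (b), convexity bounds the moment by $e^{\lambda^2\varepsilon^2}$ for $\lambda\notin(0,1)$. For $\lambda\in(0,1)$, use Jensen's inequality and the case $\lambda=1$. ∎

## 3 The PHC Algorithm

The decoder searches the tree of texts and prunes it with hash checks. For the search to stay small, checks must arrive at the pace at which the text accumulates information. Sending this pace would cost too much. We instead attach noisy counters to the text and let the decoder recover them together with the tokens.

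Fix $\kappa\in[\Lambda^{-1/2},1/32]$ and a large constant $C_1$. We use the following parameters.

- Put $\tau_j:=\varepsilon^2(2+16\kappa^2)^{j+1}$. Let $k$ be the largest integer with $\tau_k\le\kappa^{-2}$, and let $L:=2^k$. Then $k+1\le3\Lambda$ and $\kappa^{-2}/3\le\tau_k\le\Lambda$.
- Put $B:=\lceil C_1\Lambda/\kappa\rceil$, $S:=\lceil C_1\Lambda\rceil$ and $D:=128L$.
- For real $s$, let $K(j\mid s)\propto2^{-\kappa|j-s|}$ be a distribution on the integers. Its normalizing constant is $\Theta(1/\kappa)$.

**Augmented blocks.** Split the text into blocks of $L$ tokens. List the $2L-1$ dyadic intervals of a block in post-order: left half, right half, then the interval itself. An *augmented block* has one symbol for each interval $I$. The symbol consists of two integer *counters* $\alpha_I,\beta_I$, together with the token at position $i$ if $I=\{i\}$. Define recursively
$$a_I:=\sum_{i\in I}\log\frac1{p_i},\qquad h_I:=\sum_{I'\subsetneq I}b_{I'},\qquad b_I:=\log\frac1{K(\alpha_I\mid a_I)K(\beta_I\mid h_I)}.$$
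Under the *ideal law*, given the text and the models, the counters are drawn in order from $K(\cdot\mid a_I)\otimes K(\cdot\mid h_I)$.

For a prefix $y$ of an augmented block, let $\mathcal I(y)$ be the set of maximal intervals listed in $y$. There are at most $k+1$ of these, and at most two of each size. Put
$$a(y):=\sum_{I\in\mathcal I(y)}a_I,\qquad h(y):=\sum_{I\in\mathcal I(y)}(h_I+b_I),\qquad\widetilde P(y):=2^{-a(y)-h(y)}.$$
Thus $2^{-h(y)}$ is the ideal probability of the counters in $y$.

The same formulas with the decoder's model define $a'_I,h'_I,b'_I$ and $\widetilde Q$. Multiplying over blocks makes $\widetilde P$ and $\widetilde Q$ sequential probability assignments on augmented texts.

**Pacing.** An augmented block is *regular* if each of its prefixes $y$ satisfies
$$\sum_{I\in\mathcal I(y)}e_I\le B,\qquad e_I:=|\alpha_I-a_I|+|\beta_I-h_I|+b_I.\tag{2}$$
For a proper prefix $y$, define the *counts*
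$$c^a(y):=\max_{y'\preceq y}\Big(\sum_{I\in\mathcal I(y')}\alpha_I-B\Big)_+,\qquad c^h(y):=\max_{y'\preceq y}\Big(\sum_{I\in\mathcal I(y')}\beta_I-B\Big)_+.$$
These can be computed without a model. Since $a$ and $h$ are nondecreasing, proper prefixes of a regular block satisfy
$$a(y)-2B\le c^a(y)\le a(y),\qquad h(y)-2B\le c^h(y)\le h(y).\tag{3}$$
For a complete block $z$, the counts are instead
$$N^a:=\lceil a(z)\rceil+S,\qquad N^h:=\lfloor h(z)\rfloor.$$

For each block and each attempt $r=1,2,\dots$, the shared randomness supplies independent fair bits $H^a(y,j)$ and $H^h(y,j)$. The argument $y$ includes all earlier augmented blocks. A prefix $y$ with parent $y^-$ emits

- the *public bits* $H^a(y,j)$ for $c^a(y^-)<j\le c^a(y)$, and
- the *silent bits* $H^h(y,j)$ for $c^h(y^-)<j\le c^h(y)$.

### 3.1 The PHC Encoder

For each block in turn, the encoder does the following.

1. It computes the $p_i$, using one call per token.
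2. For $r=1,2,\dots$, it searches depth-first for a regular augmentation whose silent bits are all zero, and stops at the first one it finds.
3. It sends $r,N^a,N^h$ in an Elias code, followed by the $N^a$ public bits.

A final incomplete block is sent verbatim. The encoder also appends an independent random hash of the text, of length $\lceil2\log n+C_2\Lambda/\kappa\rceil$, where $C_2$ is large compared with $C_1$.

### 3.2 The PHC Decoder

In each block, the decoder uses the transmitted attempt $r$ and gives complete candidates the transmitted counts. A prefix of an augmented text is *consistent* if, in every block,

- its counts do not exceed $N^a$ and $N^h$,
- its counters lie in $[-B,\,N^a+N^h+B+1]$, and
- its silent bits are zero and its public bits agree with the message.

If $y$ has completed $m(y)$ blocks and emitted $c(y)$ bits in all, its *score* is
$$W(y):=\widetilde Q(y)\,2^{c(y)}D^{-m(y)}.$$
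The decoder keeps a queue, which initially holds the empty prefix. It repeatedly removes a prefix of highest score and inserts its consistent children. This takes at most one call. It outputs the first complete text it removes that passes the final hash.

## 4 Analysis

Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C,\gamma_0>0$ such that the following holds for all sufficiently small $\varepsilon$ and all alphabets with $2\le|\mathcal A|\le2^{1/\varepsilon}$.*

(i) *If $T\ge\varepsilon^{-\gamma_0}$, then*
$$c\,\varepsilon^2\exp\Big(\frac{c\Lambda^3}{\log^2T}\Big)\le R(\varepsilon,T)\le C\varepsilon^2\exp\Big(\frac{C\Lambda^3}{\log^2T}\Big).$$

(ii) *If $1\le T\le\varepsilon^{-\gamma_0}$, then $c\,\varepsilon^{2-c}\le R(\varepsilon,T)\le C\varepsilon T^{-c}$.*

Section 5 proves the lower bounds. The upper bounds rest on the following guarantee.

**Theorem 2.** *Suppose that the text and models are $\varepsilon$-close and that $\mathbb E\log(1/p_i)\le1/\varepsilon$ for all $i$. Then PHC errs with probability at most $1/n$, and its decoder removes at most $n\varepsilon^{-C/\kappa}$ prefixes in expectation. Its expected length is at most*
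$$\sum_i\mathbb E\log\frac1{p_i}+C\varepsilon^2e^{25\kappa^2\Lambda}\,n+o(n).$$

### 4.1 Correctness and Model Calls

Under the *planted law* of a block, the counters follow the ideal law, the silent bits of the resulting block are set to zero, and all other hash bits are fair.

**Lemma 1.** *Fix the text, the models and the earlier blocks. Each attempt succeeds with probability at least $1/(32L)$. The joint law of the selected block and the hash bits of the successful attempt is at most $64L$ times the planted law restricted to regular blocks.*

*Proof.* We have $\kappa e_I/4\le\frac\kappa2(|\alpha_I-a_I|+|\beta_I-h_I|)+O(1)$. Under the ideal law, the conditional mean of $2^{\kappa e_I/4}$ given the earlier symbols is therefore at most a constant $C_0$. So (2) fails for some prefix with probability at most $2L\,C_0^{k+1}2^{-\kappa B/4}\le1/2$.

Let $N$ count the regular blocks that survive one attempt. A block $z$ survives with probability between $2^{-h(z)}$ and $2^{1-h(z)}$, so $1/2\le\mathbb EN\le2$.

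Distinct blocks $z,z'$ with longest common prefix $y$ share $c^h(y)\le h(y)$ silent bits. Both survive with probability at most $4\cdot2^{h(y)-h(z)-h(z')}$. Summing over such pairs gives at most $4\cdot2^{-h(y)}$, and summing over $y$ of a fixed length gives at most 4. Hence $\mathbb EN^2\le8L$, and
$$\Pr(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac1{32L}.$$

The selected block is a survivor of an attempt conditioned on success. For $f\ge0$, it follows that
$$\mathbb Ef(z,H)\le32L\sum_{z\text{ regular}}2^{1-h(z)}\,\mathbb E[f(z,H)\mid z\text{ survives}].\qquad∎$$

The counters amplify the mismatch, because their law depends on the model. The next lemma compares this effect with a multiplicative cascade [Kahane and Peyrière, 1976]. Each level costs a factor of only $1+O(\kappa^2)$.

**Lemma 2.** *There is $\Gamma=O(\Lambda)$, independent of $C_1$, with the following property. Under the ideal law, the prefix $y$ of any fixed length of a block satisfies*
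$$\mathbb E\big[(\widetilde P(y)/\widetilde Q(y))^\lambda\mid\text{past}\big]\le2^\Gamma\qquad(|\lambda|\le2).$$
*Here the past consists of the filtration and the counters up to the start of the block.*

*Proof.* If two distributions satisfy $|\log(\mu/\mu')|\le z$ pointwise, then for all real $t$,
$$\sum\mu^{1/2+t}\mu'^{\,1/2-t}\le\tfrac12(2^{tz}+2^{-tz}).\tag{4}$$
For $|t|\le1/2$, the left side is at most 1. For $t>1/2$, it is the $\mu'$-mean of a convex function of $\mu/\mu'$, a variable of mean 1. It is largest when this variable takes only the values $2^{\pm z}$, and then equals $(2^{tz}+2^{-tz})/(2^{z/2}+2^{-z/2})$. The case $t<-1/2$ is symmetric. For $K(\cdot\mid s)$ and $K(\cdot\mid s')$, we may take $z=2\kappa|s-s'|$.

For $t\in\mathbb R^2$, let $G_j(t)$ be the essential supremum, over intervals $I$ of length $2^j$ and their pasts, of the conditional mean of
$$2^{(t_1-1/2)(a_I'-a_I)+(t_2-1/2)(h_I'+b_I'-h_I-b_I)}.$$
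Average over the two counters of $I$ using (4), and then over the two halves of $I$ in turn. This gives
$$G_j(t)\le\mathbb E_s\,G_{j-1}(t+2\kappa t_2s)^2,\qquad s\text{ uniform on }\{\pm1\}^2.\tag{5}$$
The new argument has norm at most $1.09|t|$. We use (5) only for $|t|\le4\cdot1.09^{k-j}$. Since $4\cdot1.09^{k+1}+1/2\le1/\varepsilon$, condition (1) shows that (5) also holds for $j=0$ if we put $G_{-1}(t):=e^{\varepsilon^2(1+|t|^2)}$.

On this range we claim that
$$\ln G_j(t)\le2^{j+1}\varepsilon^2+\tau_j|t|^2+32\kappa^2\tau_j^2|t|^4.\tag{6}$$
This holds for $j=-1$. For the induction step, note that
$$2\tau_{j-1}|t+2\kappa t_2s|^2\le\tau_j|t|^2+8\kappa\tau_{j-1}t_2\langle s,t\rangle.$$
Averaging the exponential of the last term over $s$ adds at most $32\kappa^2\tau_{j-1}^2|t|^4$ to the logarithm. The inherited quartic term is at most $96\kappa^2\tau_{j-1}^2|t|^4$, because $1.09^4<3/2$. Since $\tau_j\ge2\tau_{j-1}$, this proves (6).

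Take $t_1=t_2=\lambda+1/2$. Since $\kappa^2\tau_j\le1$, we get $\ln G_j(t)=O(\tau_j)$. Multiplying over $\mathcal I(y)$ gives $e^{O(\tau_k)}=2^{O(\Lambda)}$. ∎

*Proof of Theorem 2 (calls and error).* Let $z_u$ be the prefix with $u$ symbols of the true augmented text. Every $z_u$ is consistent. Run the decoder until it removes the complete true text; the actual run stops no later.

Suppose a wrong prefix $y$ leaves the true path after $z_u$. When $y$ is removed, some $z_{u'}$ with $u'>u$ is in the queue, and $W(y)\ge W(z_{u'})$. Therefore
$$\mathbf1[y\text{ is removed}]\le\mathbf1[y\text{ is consistent}]\sum_{u'>u}\frac{W(y)}{W(z_{u'})}.$$

Fix $u$, $u'$ and the length of $y$. Put $d:=m(y)-m(z_u)$ and $d':=m(z_{u'})-m(z_u)$. At most $d+d'+1$ blocks after the first $m(z_u)$ are involved. By Lemma 1, we may give them the planted law at the cost of a factor $(D/2)^{d+d'+1}$.

Under the planted law, the checks of $y$ beyond $z_u$ are fresh fair bits. So $y$ is consistent with probability at most $2^{c(z_u)-c(y)}$. Since $\widetilde Q$ is a probability assignment, the expected total score of these consistent prefixes, given the true path and the models, is at most $W(z_u)D^{-d}$.

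A complete true block contributes a factor of at least $2^{S-1}$ to $\widetilde P\,2^c$. By (3), a partial one contributes a factor in $[2^{-4B},1]$. Let $\varrho_u$ be the ratio $\widetilde P/\widetilde Q$ accumulated from the start of block $m(z_u)+1$ up to $z_u$, and let $\varrho_{u'}$ be the ratio from the same point up to $z_{u'}$. Then
$$\frac{W(z_u)}{W(z_{u'})}\le2^{4B}(D\,2^{1-S})^{d'}\,\frac{\varrho_{u'}}{\varrho_u}.$$
Now drop the restriction to regular blocks. Lemma 2 and Cauchy–Schwarz give $\mathbb E[\varrho_{u'}/\varrho_u]\le2^{\Gamma(d'+1)}$.

There are at most $2n$ values of $u$, and at most $2L$ lengths for each value of $d$ or $d'$. The expected number of wrong prefixes removed is thus at most
$$2n(2L)^2D\,2^{4B+\Gamma}\sum_{d,d'\ge0}2^{-d}\big(D^22^{\Gamma-S}\big)^{d'}.$$
For large $C_1$ we have $D^22^{\Gamma-S}\le1/2$, so the total is $n2^{O(\Lambda/\kappa)}$. A union bound over the removed prefixes shows that a wrong text passes the final hash with probability at most $1/n$. ∎

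*Remark.* The computation is of comparable size. By (3), an encoder attempt meets at most $2^{2B}$ surviving prefixes of each length in expectation. Suppose $\log(1/p_i)\le\ell$ along the text, and count arithmetic operations and hash bits at unit cost. Then both ends run in expected time polynomial in $n$, $|\mathcal A|$, $\ell$ and $\varepsilon^{-1/\kappa}$.

### 4.2 Compression Loss

*Proof of Theorem 2 (length).* We have $\mathbb Er\le32L$, $\mathbb EN^a\le L/\varepsilon+S+1$ and $N^h\le2LB$. By Jensen's inequality, the header costs $O(\Lambda)$ bits on average. The number of public bits exceeds $a(z)$ by at most $S+1=O(\Lambda)$. The loss per token is therefore $O(\Lambda/L)$, and
$$\frac\Lambda L=\frac{2\Lambda\varepsilon^2(1+8\kappa^2)^{k+1}}{\tau_k}\le6\kappa^2\Lambda\,\varepsilon^2e^{24\kappa^2\Lambda}\le6\varepsilon^2e^{25\kappa^2\Lambda}.$$
The incomplete block and the final hash cost $o(n)$. ∎

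The upper bound in Theorem 1(i) follows from Proposition 1(a), with $\kappa=\max(\Lambda^{-1/2},\,C\Lambda/\log T)$ and $\gamma_0=32C$.

### 4.3 Small Budgets

To prove the upper bound in Theorem 1(ii), we first send side information that makes most tokens nearly certain. We then run PHC on long words. In this subsection we bound only calls and length, and we use the following result.

**Channel simulation** [Li and El Gamal, 2018, proof of Theorem 1]. Suppose that both ends know a distribution $\mu$ and share randomness, and that the encoder knows $\nu\ll\mu$. Then it can convey a sample with exact law $\nu$ in $\mathrm{KL}(\nu\|\mu)+O(\log(2+\mathrm{KL}(\nu\|\mu)))$ expected bits.

**Step 1: sharpen the models.** Fix an integer $m\ge4$ with $m\varepsilon$ below a small constant. For each position $i$ and token $y$, let $G_{i,y}$ be the sum of $s^{-m}$ over the points $s$ of an independent unit-rate Poisson process on $(0,\infty)$. Define
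$$\pi(i)_y\propto G_{i,y}\,\mathbf p(i)_y^m,\qquad\pi'(i)_y\propto G_{i,y}\,\mathbf q(i)_y^m.$$
This is the Poisson–Dirichlet construction [Pitman and Yor, 1997]. The new models have mismatch bounded by $m\varepsilon$.

Divide the points for $y$ by $\mathbf p(i)_y$ and merge the processes. The result is a unit-rate process $s_1<s_2<\cdots$ with independent labels of law $\mathbf p(i)$, and $\pi(i)_y$ is the share of $\sum_js_j^{-m}$ with label $y$. Since $\mathbb E\sum_{j\ge2}(s_1/s_j)^t=1/(t-1)$ for $t>1$, we obtain
$$\mathbb E\pi(i)=\mathbf p(i),\qquad\mathbb E\big[1-\max_y\pi(i)_y\big]\le\frac2m,\qquad\mathbb E\sum_y\sqrt{\pi(i)_y}\le1+\frac4m.\tag{7}$$

Write $\pi_i=\pi(i)_{X_i}$ and $\pi_i'=\pi'(i)_{X_i}$. The encoder conveys a sample of $G$ whose density relative to the prior is $\prod_i\pi_i/p_i$. This costs $\sum_i\mathbb E\log(\pi_i/p_i)+o(n)$ bits. In the resulting joint law, $G$ has its prior distribution and $X$ is drawn from $\pi$.

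**Step 2: code words.** Shift the logit error $d$ of the sharpened models so that it vanishes at the mode of $\pi(i)$. For $|\lambda|\le1/(m\varepsilon)$, Taylor expansion under $\pi(i)$ gives
$$\mathbb E_{\pi(i)}e^{-\lambda d}\,(\mathbb E_{\pi(i)}e^d)^\lambda\le1+O\big((1+\lambda^2)(m\varepsilon)^2(1-\max_y\pi(i)_y)\big).$$
Average over $G_{i,\cdot}$ using (7), and multiply over $m$ consecutive positions. This shows that *words* of $m$ tokens satisfy (1) with $\sigma:=C_3m\varepsilon$ in place of $\varepsilon$, for a constant $C_3\ge1$.

Also by (7), the probability $\pi_{\rm word}$ of a true word satisfies $\mathbb E\pi_{\rm word}^{-1/2}\le e^4$, so its expected information is $O(1)$. Apply Theorem 2 to the words, with $\kappa$ a small constant. It uses $\sum_i\mathbb E\log(1/\pi_i)$ bits plus $O(\sigma^{3/2})$ per word, and it removes $\sigma^{-O(1)}$ prefixes per word.

**Step 3: limit the candidate words.** The proof of Theorem 2 still applies if the decoder tries only a list of next words at each context. The lists must be independent of the hash bits and must contain the true word at each true context.

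We build the lists from shared *races*. A race supplies independent exponential variables $E_{i,y}$ and generates a word by successively choosing $\arg\min_yE_{i,y}/\pi'(i)_y$. Call it *safe* if, at every position of the true word,
$$E_{i,X_i}/\pi_i<e^{-2m\varepsilon}E_{i,y}/\pi(i)_y\qquad\text{for all }y\ne X_i.$$
The encoder can test this, and a safe race generates the true word. As $e^{2m\varepsilon}\le2$, a race is safe with probability at least $\prod_i\pi_i/(2-\pi_i)\ge\pi_{\rm word}^2$. The index $r$ of the first safe race therefore satisfies $\mathbb Er^{1/4}\le e^4$.

Group the races into batches of $\lceil\sigma^{-8}\rceil$. For each word, send the number $j\ge0$ of the batch containing $r$. Then $\mathbb Ej^{1/4}=O(\sigma^2)$. Code these numbers arithmetically, with mass $1-\sigma^2$ at 0 and $\sigma^2/(j(j+1))$ at $j\ge1$. This costs $O(\sigma^2\log(1/\sigma))$ bits per word.

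The decoder forms each list by running the indicated batch, using at most $m\lceil\sigma^{-8}\rceil$ calls. Altogether, it makes at most $\sigma^{-C_4}$ calls per token in expectation, for a constant $C_4$. The loss per token is $O(\sigma^{3/2}/m)=O(\varepsilon\sqrt\sigma)$.

For $T$ above a constant, take the least $m\ge4$ with $\sigma^{-C_4}\le T$. Then $\sigma\le T^{-1/C_4}+4C_3\varepsilon$, which gives the bound. For smaller $T$, use one race for the whole text with the original models. It is safe with probability at least $e^{-2\varepsilon n}P(X)$, so sending the first safe index gives loss $O(\varepsilon)$ with one call per token. ∎

## 5 The Lower Bound

**Theorem 3.** *For every $T\ge1$ and every alphabet with at least two tokens,*
$$R(\varepsilon,T)\ge c\,\varepsilon^2\exp\Big(\frac{c\Lambda^3}{\log^2(T/\varepsilon)}\Big).$$

This gives both lower bounds in Theorem 1. The proof has three parts. A small loss bounds the Fisher information of the message and text about the model. A small number of calls keeps a certain log-likelihood nearly constant along the text. That constraint forces Fisher information to grow multiplicatively across scales.

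Entropies in this section are in nats. Consider codes with loss $\eta$. We may assume $\eta\le\varepsilon$, since otherwise the bound holds for small $c$.

### 5.1 A Hard Family of Models

We may take $\mathcal A=\{-1,1\}$. Indeed, giving all other tokens logit $-n$ in the models below changes the probabilities of binary texts by a factor $1-o(1/n)$, and the entropy by $o(1)$.

Independently for each context $c$, draw $\theta_c$ uniformly from $\mathbb R/2\pi\mathbb Z$, and put $\phi_c:=\theta_c+\varepsilon\xi_c$. The independent noises $\xi_c$ have density $\chi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. The logits are
$$\mathbf u(c)_x=\ln\big(\tfrac12+\tfrac14x\sin\theta_c\big),\qquad\mathbf v(c)_x=\ln\big(\tfrac12+\tfrac14x\sin\phi_c\big).$$
The mismatch is bounded by $\varepsilon$. Write $\Theta$ and $\Phi$ for the two collections of angles, and $\phi_i$ for the decoder's angle at $X^{i-1}$.

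Given $\Phi$, the next-token probabilities are $\frac12+\frac14x\,\mathbb E[\cos\varepsilon\xi]\sin\phi_c$. The pairs $(\phi_i,X_i)$ are i.i.d., and
$$\mathbb E[X_i\sin\phi_i]\ge\tfrac15,\qquad nh:=H(X\mid\Phi)\ge H(X\mid\Theta).\tag{8}$$

Let $M$ be the message. For each fixed value of the code's randomness,
$$\rho:=H(M)+H(X\mid M,\Phi)-H(X\mid\Theta)\ge I(M,X;\Theta\mid\Phi)\ge0.$$
The entropy in bits of a bitstring exceeds its mean length by at most a logarithmic term. Together with Fano's inequality, this bounds the mean of $\rho$ by $\eta n+o(n)$. By Markov's inequality, we can fix the randomness so that $\rho\le4\eta n+o(n)$, the expected number of calls is at most $5Tn$, and the error probability is $o(1)$.

We make two modifications for regularity. First merge values of $M$ of total probability at most $1/n$, so that finitely many remain. Then replace $M$ by an independent copy with probability $1/n$. Neither step increases $H(M)$. Call an outcome *good* if $M$ is unchanged and decoded correctly. This has probability $1-o(1)$, so the bound on $\rho$ persists.

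The function $w(m,x,\Phi):=\Pr(M=m,X=x\mid\Phi)$ is now positive and $C^1$ in $\Phi$. It is a density relative to counting measure on $(m,x)$ and the uniform distribution on $\Phi$. Let $\partial_i$ denote differentiation in the angle at $x^{i-1}$, and put
$$J:=\frac1n\sum_i\mathbb E(\partial_i\ln w)^2.$$

**Lemma 3.** $1/25\le J\le O(\eta/\varepsilon^2)+o(1)$.

The proof is in Appendix A.1.

### 5.2 Few Calls Force a Steady Pace

Let $\Phi_{\rm out}(c)$ consist of the angles at contexts that do not begin with $c$. Define
$$\mathcal H_t:=\sigma\big(M,X^t,\Phi_{\rm out}(X^t)\big).$$
These $\sigma$-fields increase with $t$. For a density $\nu$, write $\nu_t$ for its marginal on these variables. It is obtained by summing over later tokens and integrating out the other angles. For $i\le t$, this operation commutes with $\partial_i$. For $i>t$, an $\mathcal H_t$-measurable function does not depend on $\phi_i$.

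Put $Y_t:=\ln w_t$, evaluated at the actual outcome. From now on, let $k:=\lfloor\Lambda/2\rfloor$ and $L:=4^k\le1/\varepsilon$. A *window* is an interval $(s,s+L]$ with $0\le s\le n-L$.

**Lemma 4.** *On average over windows,*
$$\mathbb E\Big[\frac1L\sum_{s<t\le s+L}Y_t-\min_{s<t\le s+L}Y_t\Big]\le O(\log(T/\varepsilon))+o(1).$$

*Proof.* We have $\mathbb EY_t=-th-H(M\mid X^t,\Phi_{\rm out}(X^t))$. The conditional entropy is nonincreasing in $t$ and lies in $[0,H(M)]$. So for $j\le L$, the average over $s$ of $\mathbb E[Y_{s+j}-Y_s]$ is at most
$$j\Big(\frac{H(M)}{n-L+1}-h\Big)\le4\eta L+o(1)\le4+o(1).$$

It remains to bound $Y_s-\min_tY_t$. Treat the decoder's output as a final call. Say that a node is *entered* when a call first has it as a prefix. For each node $a$ of depth $s$, rank its descendants in the next $L$ levels by time of entry. Put nodes that are never entered last, and break ties in a fixed order.

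The rank $r(c)$ depends only on $M$ and $\Phi_{\rm out}(c)$, because the decoder sees no other angle before entering $c$. In the following expectation, the density $w_t$ therefore cancels:
$$\mathbb E\sum_{s<t\le s+L}\frac{e^{Y_s-Y_t}}{r(X^t)^2}=\sum_{m,a}\int w_s(m,a,\Phi)\sum_c\frac1{r(c)^2}\,d\Phi\le2.$$
By Jensen's inequality,
$$\mathbb E[Y_s-\min_tY_t]\le\ln2+2\,\mathbb E\ln\max_tr(X^t).$$

On a good outcome, every $X^t$ is entered. Its rank is at most $L(1+N_s)$, where $N_s$ counts the calls that leave the true path at a depth in $[s,s+L)$. Each call is counted in at most $L$ windows. So $N_s$, restricted to good outcomes, has average $O(TL)$. On all other outcomes the rank is at most $2^{L+1}$. A second use of Jensen's inequality gives the bound $O(\ln(TL))+o(1)$. ∎

Divide each window recursively into quarters. For an interval $I$ with quarters $I_1,\dots,I_4$ in order, put
$$m_I:=\min_{t\in I}Y_t,\qquad f_I:=\mathbb E|m_{I_3}-m_{I_1}|.$$
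Then $m_I\le\frac14\sum_jm_{I_j}-\frac14|m_{I_3}-m_{I_1}|$. Telescoping and applying Lemma 4 gives, on average over windows and for large $n$,
$$\sum_{|I|\ge4}\frac{|I|}Lf_I=O(\log(T/\varepsilon)).\tag{9}$$

### 5.3 Growth Across Scales

Let $I$ have right endpoint $t$. A *field on $I$* is a family $V=(V_i)_{i\in I}$ of $\mathcal H_t$-measurable $C^1$ functions. We use the normalizations
$$\langle V,V'\rangle:=\frac1{|I|}\sum_{i\in I}V_iV'_i,\qquad|V|^2:=\langle V,V\rangle,\qquad\operatorname{div}V:=\frac1{|I|}\sum_{i\in I}\partial_iV_i.$$
With $\nabla_I:=(\partial_i)_{i\in I}$, integration by parts reads $\int F\operatorname{div}V=-\int\langle V,\nabla_IF\rangle$. Define
$$U(V):=1-\operatorname{div}V-\tfrac14|V|^4,\qquad\Pi(I):=\sup_{V:\,U(V)>0}\mathbb E\ln U(V).$$
The quantity $\Pi$ serves as a robust logarithm of Fisher information. Taking $V=0$ shows that $\Pi(I)\ge0$. Integration by parts, with Jensen's and Young's inequalities, gives
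$$\Pi(I)\le\ln\big(1+\tfrac34\mathbb E|\nabla_I\ln w|^{4/3}\big)\le\ln\big(2+\mathbb E|\nabla_I\ln w|^2\big).\tag{10}$$

Appendix A.2 proves the following dual description.

**Lemma 5.** *For every $\delta_0>0$ there is a positive, $\mathcal H_t$-measurable $C^1$ function $g$ such that $\nu:=gw_t$ satisfies*
$$\int\big(1+\tfrac34|\nabla_I\ln\nu|^{4/3}\big)\nu\le1,\qquad\mathbb E\ln(1/g)\le\Pi(I)+\delta_0.$$

**Lemma 6.** *There is an absolute $c>0$ such that*
$$\Pi(I)-\frac14\sum_{j=1}^4\Pi(I_j)\ge\frac c{(1+f_I)^2}.$$

*Proof.* Suppose the left side is less than some $\delta\in(0,1]$. It suffices to show that $(1+f_I)\sqrt\delta$ is at least an absolute constant.

By Lemma 5, we can choose $g$ and fields $V^{(j)}$ on $I_j$, with $U_j:=U(V^{(j)})>0$, such that $-\frac14\sum_j\mathbb E\ln(gU_j)\le\delta$. Let $V$ be the concatenation of these fields, and put
$$v_j:=|V^{(j)}|^2,\qquad v:=|V|^2=\tfrac14\sum_jv_j,\qquad D:=\nabla_I\ln\nu.$$
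In this proof, norms $\|\cdot\|_p$ are taken under $\nu$, which has mass at most 1. We write $F\approx F'$ when $\|F-F'\|_1=O(\sqrt\delta)$.

*Step 1: near equality.* Define the nonnegative functions
$$e_1:=\tfrac14\sum_j\big(gU_j-1-\ln(gU_j)\big),$$
$$e_2:=\tfrac1{16}\sum_j(v_j-v)^2+\big(\tfrac34|D|^{4/3}+\tfrac14|V|^4-\langle V,D\rangle\big).$$
Integration by parts gives $\frac14\sum_j\int U_j\nu=\int(1+\frac34|D|^{4/3}-e_2)\nu$. Hence $\mathbb Ee_1+\|e_2\|_1\le\delta$. Since $\|D\|_{4/3}=O(1)$, Hölder's inequality then gives $\|V\|_4=O(1)$.

The inequality $x-1-\ln x\ge(\sqrt x-1)^2$ and the first term of $e_2$ give
$$\mathbb E|gU_j-1|=O(\sqrt\delta),\qquad\|v_j-v\|_2=O(\sqrt\delta).\tag{11}$$
Write $D=|W|^2W$. The last bracket in $e_2$ equals
$$\tfrac14(|V|^2-|W|^2)^2+\tfrac12|W|^2|V-W|^2.$$
It follows that $|D-vV|\le2(|V|+|W|)\sqrt{e_2}$. Put $Z:=V^{(2)}$ and $D':=\nabla_{I_2}\ln\nu$. Hölder's inequality and (11) now give
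$$\|D'-v_1Z\|_{4/3}=O(\sqrt\delta).\tag{12}$$

*Step 2: the field $Z$ nearly preserves $\nu$.* Let
$$\Xi:=\operatorname{div}(Z\nu)/\nu=\operatorname{div}Z+\langle Z,D'\rangle,\qquad N:=1+\tfrac34v_1^2.$$
By (11) and (12),
$$\Xi=1-U_2-\tfrac14v_2^2+\langle Z,D'\rangle\approx N-U_1.$$
Let $t_1$ be the right endpoint of $I_1$. The function $N-U_1$ is $\mathcal H_{t_1}$-measurable. By integration by parts, $\Xi$ has conditional mean zero given $\mathcal H_{t_1}$ under $\nu$. Conditional expectation contracts $L^1$, so $N-U_1\approx0$. Therefore
$$\|\Xi\|_1=O(\sqrt\delta),\qquad\mathbb E|gN-1|=O(\sqrt\delta).\tag{13}$$

*Step 3: the field is not small.* Let $A:=\{v_1\le1/10\}\in\mathcal H_{t_1}$. The field $Z_0:=(x_i\cos\phi_i)_{i\in I_2}$ has $|Z_0|\le1$. The function $\bar s:=-\operatorname{div}Z_0$ satisfies $|\bar s|\le1$, and $\mathbb E\bar s\ge1/5$ by (8).

By (13), integration by parts and (12),
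$$\mathbb E[\mathbf1_A\bar s]=\int\mathbf1_AN\langle Z_0,D'\rangle\nu+O(\sqrt\delta)\le\int\mathbf1_ANv_1|Z|\,\nu+O(\sqrt\delta).$$
On $A$ we have $|Z|\le1+|v_2-v_1|$. The right side is thus at most $1/10+O(\sqrt\delta)$, and so
$$\Pr(A^c)\ge\tfrac1{10}-O(\sqrt\delta).\tag{14}$$

*Step 4: moving along $Z$ separates the minima.* Put
$$F:=\min_{t\in I_3}\ln(N\nu_t)-m_{I_1},\qquad b:=20f_I+2.$$
For $t\in I_3$ we have $N\nu_t/w_t=\mathbb E[gN\mid\mathcal H_t]$. By (13) and Doob's weak inequality, all these ratios lie in $[1/2,3/2]$ except with probability $O(\sqrt\delta)$. When they do, $F$ is within 1 of $m_{I_3}-m_{I_1}$. Markov's inequality gives
$$\Pr(|F|\ge b)\le\tfrac1{20}+O(\sqrt\delta).\tag{15}$$

For $t\in I_3$, the gradient $\nabla_{I_2}\ln\nu_t$ is the conditional mean of $D'$ given $\mathcal H_t$ under $\nu$, while $v_1Z$ is $\mathcal H_t$-measurable. Neither $N$ nor $m_{I_1}$ depends on the angles in $I_2$. So almost everywhere, $\nabla_{I_2}F$ equals one of these gradients. Doob's $L^{4/3}$ inequality and (12) yield
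$$\|\nabla_{I_2}F-v_1Z\|_{4/3}=O(\sqrt\delta).$$
Consequently $\langle Z,\nabla_{I_2}F\rangle\approx v_1^2$.

Let $F_b$ be $F$ clipped to $[-b,b]$. Integrating by parts and using (13), we find
$$O(b\sqrt\delta)\ge-\int F_b\,\Xi\,\nu=\int\mathbf1_{|F|<b}\langle Z,\nabla_{I_2}F\rangle\nu=\mathbb E\big[\mathbf1_{|F|<b}\,v_1^2/N\big]+O(\sqrt\delta).$$
On $A^c$ we have $v_1^2/N\ge1/101$. By (14) and (15), the last expectation is at least $1/2020-O(\sqrt\delta)$. Hence $b\sqrt\delta$ is at least an absolute constant. ∎

*Proof of Theorem 3.* Telescope Lemma 6 within each window. Average over windows, and apply (10) and Jensen's inequality:
$$\ln(2+J+o(1))\ge c\cdot\operatorname*{avg}_{\text{windows}}\sum_{|I|\ge4}\frac{|I|}L\,\frac1{(1+f_I)^2}.$$
The weights $|I|/L$ sum to $k$. By convexity and (9), the right side is at least
$$\frac{ck}{\big(1+O(\log(T/\varepsilon))/k\big)^2}=\Omega\Big(\frac{\Lambda^3}{\log^2(T/\varepsilon)}\Big).$$
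Lemma 3 gives $2+J\le51J\le O(\eta/\varepsilon^2)+o(1)$. Letting $n\to\infty$ completes the proof. ∎

## 6 Future Work

The order of $R(\varepsilon,T)$ remains open for small budgets. In particular, we do not know whether a fixed number of calls per token allows $R(\varepsilon,T)/\varepsilon\to0$ as $\varepsilon\to0$. For large budgets, the constant in the exponent of Theorem 1(i) is undetermined. It would also be useful to learn whether a few levels of pacing already help at the mismatch levels seen on real hardware.

## A Appendix

### A.1 Proof of Lemma 3

Integration by parts gives $\mathbb E[X_i\sin\phi_i]=\mathbb E[X_i\cos\phi_i\cdot\partial_i\ln w]$. By (8) and Cauchy–Schwarz, $J\ge1/25$.

The $\theta_c$ are independent given $\Phi$, so $\rho\ge\sum_cI(M,X;\theta_c\mid\Phi)$. For the upper bound, it therefore suffices to show that, for every context $c$,
$$\varepsilon^2\,\mathbb E(\partial_{\phi_c}\ln w)^2=O\big(I(M,X;\theta_c\mid\Phi)\big).\tag{16}$$

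Fix $(m,x)$ and all the decoder's angles except $\phi=\phi_c$. Let $u(\theta)^2$, with $u\ge0$, be the conditional probability of $(m,x)$ given these angles and $\theta_c=\theta$. Then $w(\phi)=\mathbb E_\xi u(\phi-\varepsilon\xi)^2$. Put $\bar u(\phi):=\mathbb E_\xi u(\phi-\varepsilon\xi)\le\sqrt{w(\phi)}$.

Jensen's inequality gives
$$\mathbb E_\xi\big[u^2\ln(u^2/w)\big]\ge w\ln(w/\bar u^2)\ge w-\bar u^2.$$
By Parseval's identity, the contribution to the mutual information is at least
$$\int(w-\bar u^2)\,d\phi=\sum_j|\hat u_j|^2\big(1-\hat\chi(j\varepsilon)^2\big)\ge c\sum_j|\hat u_j|^2\min(1,j^2\varepsilon^2).$$
Here $\hat\chi$ is the characteristic function of the fixed density $\chi$.

For the other side, $\varepsilon w'(\phi)=\int\chi'(z)\big(u(\phi-\varepsilon z)^2-\bar u(\phi)^2\big)dz$. We have $\chi'^2/\chi\le\pi^2$ and $\mathbb E_\xi(u+\bar u)^2\le4w$. Cauchy–Schwarz thus gives
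$$\frac{\varepsilon^2w'(\phi)^2}{w(\phi)}\le4\pi^2\int_{-1}^1\big(u(\phi-\varepsilon z)-\bar u(\phi)\big)^2dz.$$
Since $|e^{-\mathrm ij\varepsilon z}-\hat\chi(j\varepsilon)|\le2\min(1,|j|\varepsilon)$, the integral over $\phi$ is $O\big(\sum_j|\hat u_j|^2\min(1,j^2\varepsilon^2)\big)$. Summing over $(m,x)$ and averaging over the other angles proves (16). ∎

### A.2 Proof of Lemma 5

The variables generating $\mathcal H_t$ range over a finite union $\Omega$ of tori. In $C(\Omega)$, consider the sets
$$\{u:\ u\le U(V)\text{ for some field }V\}\qquad\text{and}\qquad\{u>0:\ \mathbb E\ln u>\Pi(I)\}.$$
They are disjoint and convex, and the second is open. By the Hahn–Banach and Riesz theorems, a nonzero signed measure $\mu$ separates them.

The first set is closed under decreasing a function, so $\mu$ is nonnegative. That set also contains the constant 1, so the separating value is positive, and we normalize it to 1. After rescaling functions in the second set, we obtain
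$$\mu(U(V))\le1\ \text{ for all }V,\qquad\mu(u)\ge e^{\mathbb E\ln u-\Pi(I)}\ \text{ for all }u>0.\tag{17}$$
The second inequality forces $\mu$ to give positive mass to every torus.

Let $P_s$ be the heat semigroup on each torus, and let $\nu$ be the density of $P_s\mu$. It is smooth and positive. By Jensen's inequality, $P_sU(V)\le U(P_sV)$, so $\int U(V)\nu\le1$ for every $V$. Put $D=\nabla_I\ln\nu$. Integrate by parts, and let $V$ approach the continuous field $D/|D|^{2/3}$ uniformly. This gives the first assertion.

Next apply (17) to $P_su$, where $u=(P_sw_t)/\nu$. We have $\mu(P_su)=1$ and $\ln P_su\ge P_s\ln u$, so
$$\int(P_sw_t)\ln\frac{P_sw_t}\nu\le\Pi(I).$$
The negative part of the integrand has integral at most $\int\nu\le1$. Its absolute value therefore has integral at most $\Pi(I)+2$. As $s\to0$, the ratio $w_t/P_sw_t$ tends to 1 uniformly. Hence $\int w_t\ln(w_t/\nu)\le\Pi(I)+\delta_0$ for small $s$, and we take $g=\nu/w_t$. ∎
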